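# Critical Hölder Exponents for Large Deviations of Stochastic Approximation with Noise Propagating Through a Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner's large deviations estimates for stochastic approximation with Gaussian noise require Lipschitz dynamics and allow a singular noise covariance. We determine how far the Lipschitz condition can be weakened for chains. In a chain, the noise enters the first of $k$ blocks of coordinates, and each block drives the next through a continuous Jacobian of full rank. For continuous dynamics of linear growth, the estimates remain true if the $i$-th block of the dynamics is Hölder continuous in the $j$-th block of the state with exponent greater than $(i-1)/j$, for $2\le i\le j\le k$. The limit ODE need not have unique solutions.

Each of these exponents is sharp, already for blocks of dimension three. At the exponent $(i-1)/j$ we construct a globally stable system and a neighborhood of its stable point for which the variational formula underestimates the escape exponent by any prescribed factor. For the Robbins–Monro algorithm, the escape exponent can even fail to exist. The same thresholds hold for small noise diffusions that are unique in law.

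## 1. Introduction

We consider the algorithm

$$X_{n+1}=X_n+a_nb(X_n)+\frac{a_n}{c_n}B\xi_n,\qquad a_n=(n+1)^{-\rho},\quad c_n=(n+1)^{-\gamma},\tag{1.1}$$

where $0<\rho\le1$ and $0\le\gamma<\rho/2$. The case $\gamma=0$ is the Robbins–Monro form and $\gamma>0$ is the Kiefer–Wolfowitz form. The state is divided into blocks, $x=(x_1,\dots,x_k)$ with $x_l\in\mathbb R^{d_l}$, and $B=(I,0,\dots,0)^\top$. The $\xi_n$ are independent $N(0,R)$ vectors in $\mathbb R^{d_1}$, with $R>0$.

Let $x^n(\cdot)$ be the polygon through $X_n,X_{n+1},\dots$ with time steps $a_n,a_{n+1},\dots$. Write $P_x$ for the law given $X_n=x$, and $\tau_G^n$ for the exit time of $x^n(\cdot)$ from an open set $G$. Put $q=\rho-2\gamma$ and fix $T>0$. For Lipschitz $b$, and under a regularity condition on $G$, Kushner [1] showed that

$$\lim_n n^{-q}\log P_x\{\tau_G^n\le T\}=-V.\tag{1.2}$$

Here $V$ is the least cost of steering $\dot\phi=b(\phi)+Bu$ out of $G$ by time $T$. He stressed that this needs less smoothness than the linearization methods do. We ask how much smoothness it really needs.

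If the noise enters every coordinate, continuity suffices. If some coordinate is never reached by the noise, no Hölder exponent below one suffices. For instance, if $b_2(x)=|x_2|^\alpha$ and $x_2=0$ initially, the algorithm keeps $x_2=0$, while the control problem can leave that value at no cost. We treat the case in between, where the noise reaches every coordinate through the dynamics.

**(A1.1)** $b$ is continuous and $|b(x)|\le C(1+|x|)$. For $l\ge2$, the block $b_l$ depends only on $x_{l-1},\dots,x_k$, and the Jacobian $\partial b_l/\partial x_{l-1}$ exists, is continuous in $x$, and has rank $d_l$.

Under (A1.1), the critical Hölder exponent of $b_i$ in the variable $x_j$ is

$$\alpha_{ij}=\frac{i-1}{j},\qquad 2\le i\le j\le k.\tag{1.3}$$

Above these exponents the estimates of [1] hold unchanged (Theorem 2). For each pair $(i,j)$ and each $N>1$, Theorem 3 gives a system with $d_1=\dots=d_k=3$ which is linear except for one bounded $\alpha_{ij}$-Hölder term, and for which $V>0$ and

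$$\limsup_n n^{-q}\log P_0\{\tau_G^n\le T\}\le-NV.\tag{1.4}$$

The origin is globally asymptotically stable, and $G$ is a ball with a slot removed. For $\gamma=0$, a variant of the example has upper limit $-V$ and lower limit at most $-NV$. Thus no corrected value of $V$ can restore (1.2). We do not decide whether the exponents can be lowered for blocks of dimension one or two.

Section 2 reviews earlier work, and Section 3 contains the background. The positive result is proved in Section 4. The example is defined in Section 5, its main estimate is obtained in Section 6, and the proof is finished in Section 7. Section 8 gives a necessary and sufficient condition on a common modulus of continuity, and the extension to diffusions.

## 2. Earlier Results for Non-Lipschitz Dynamics

The estimates of [1] were extended to more general noise in [2]. For nondegenerate noise, continuity of the dynamics is known to be enough; see [3]. In that case, non-uniqueness for the ODE shows up only at a slower large deviations speed [4], [5].

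For degenerate noise, the general theorem of Chiarini and Fischer [6] assumes uniqueness for the controlled ODE. Conforti, De Marco and Deuschel [7] dispense with uniqueness for certain scalar equations with a vanishing diffusion coefficient. Cheng and Huang [8] allow a Dini continuous term in a degenerate system, but that term vanishes with the noise and the limit dynamics are Lipschitz. Ren, Yang and Zhang [9] treat kinetic equations with singular drift in a different regime, that of small time.

Chains with Hölder dynamics have mainly been studied from the point of view of well-posedness. Take blocks of equal size. Suppose that the Jacobians in (A1.1) are Hölder continuous and take values in a closed convex set of invertible matrices, and that $b_1$ is bounded or Hölder continuous. Chaudru de Raynal and Menozzi [10] proved that the associated Itô equation is unique in law if $b_i$ has Hölder exponent greater than $(2i-3)/(2j-1)$ in $x_j$, for $2\le i\le j\le k$. They gave counterexamples below these values. Strong uniqueness is proved in [11] for exponents greater than $(2j-2)/(2j-1)$. Our threshold lies strictly between the two:

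$$\frac{2i-3}{2j-1}<\frac{i-1}{j}<\frac{2j-2}{2j-1}.\tag{2.1}$$

For $k=2$ the three numbers are $1/3$, $1/2$ and $2/3$.

Several standard devices are used below. Section 4 combines the scaling of high-gain control [12] with a relative entropy bound as in [3]. Section 6 uses the test function method of [13] and a doubling argument of the type in [14]. The small ball estimate in Section 7 is the covering argument of [15].

## 3. The Action Functional and the Upper Bound

Put $\varepsilon=\varepsilon_n=(n+1)^{-q}$, and let $[t]$ be the last break point of $x^n(\cdot)$ not exceeding $t$. Then

$$x^n(t)=x+\int_0^tb(x^n([t']))\,dt'+BW^n(t),\tag{3.1}$$

where $W^n$ is a polygon. Let $h(t)=1$ if $\rho<1$, and $h(t)=e^{-qt}$ if $\rho=1$. Except in Theorem 3(b), the estimates use only the following property.

**(3.2)** All steps have length at most $\varepsilon_n$. The increments of $W^n$ over distinct steps are independent. Over a step $[t,t+a]$ the increment is $N(0,\varepsilon_n a\,h_n(t)R)$, where $h_n\le1$ and $h_n\to h\ge e^{-T}$ uniformly on $[0,T]$.

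If $\phi(0)=x$ and $\dot\phi=b(\phi)+Bu$ with $u\in L^2$, define

$$S(\phi)=\frac12\int_0^T\frac{u^\top R^{-1}u}{h(t)}\,dt.$$

Set $S(\phi)=\infty$ for all other continuous paths. The estimates in question are, for Borel sets $A$ of paths starting at $x$,

$$-\inf_{A^\circ}S\le\liminf_n\varepsilon_n\log P_x\{x^n\in A\}\le\limsup_n\varepsilon_n\log P_x\{x^n\in A\}\le-\inf_{\bar A}S.\tag{3.3}$$

They hold for $W^n$ itself, with action $S_0(W)=\frac12\int\dot W^\top R^{-1}\dot W/h$. This is the case $b=0$ of [1, Theorem 3].

Let $A_G$ be the closed set of paths that leave $G$ by time $T$, and put $V=\inf_{A_G}S$ and $V^\circ=\inf_{A_G^\circ}S$. The regularity condition in [1] is $V=V^\circ$. Under this condition, (3.3) implies (1.2).

**Lemma 1.** *If $b$ is continuous and has linear growth, then $S$ has compact level sets and the upper bound in (3.3) holds.*

*Proof.* Compactness follows from Gronwall's inequality, the Arzelà–Ascoli theorem and weak compactness in $L^2$.

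Let $\Phi_n(W)$ solve (3.1) with input $W$. If $W_n\to W$ uniformly, then $\{\Phi_n(W_n)\}$ is precompact, and its limit points solve $\phi=x+\int b(\phi)+BW$. Let $A$ be closed and $0\le M<\inf_AS$. For some $\delta>0$ and all large $n$, no $W$ within $\delta$ of the compact set $\{S_0\le M\}$ has $\Phi_n(W)\in A$. Otherwise a limit point would lie in $A\cap\{S\le M\}$. The upper bound for $W^n$ now gives $\limsup\varepsilon_n\log P_x\{x^n\in A\}\le-M$. Q.E.D.

## 4. Large Deviations Estimates Above the Critical Exponents

Given a ball, let $\omega_{ij}(\delta)$ be the supremum of $|b_i(x)-b_i(x')|$ over points of the ball that differ only in the $j$-th block, and by at most $\delta$.

**(A4.1)** For every ball, $\displaystyle\liminf_{\lambda\downarrow0}\sum_{2\le i\le j\le k}\lambda^{1-i}\,\omega_{ij}(\lambda^j)=0$.

This holds if each $b_i$ is locally Hölder in $x_j$ with exponent greater than $\alpha_{ij}$. It puts no further condition on $b_1$.

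**Theorem 2.** *Under (A1.1) and (A4.1), the estimates (3.3) hold for every initial point. In particular, (1.2) holds whenever $V=V^\circ$.*

*Proof.* By Lemma 1, it suffices to bound from below the probability of a neighborhood of a path $\phi$ with $S(\phi)<\infty$. Let $u$ be its control. Since $u$ need not determine $\phi$, we add a small feedback that keeps all solutions near $\phi$.

*A Lyapunov function.* Let $\mathcal A(t)$ be the block matrix whose only nonzero blocks are $\mathcal A_l(t)=(\partial b_l/\partial x_{l-1})(\phi(t))$, in positions $(l,l-1)$. By (A1.1), the pair $(\mathcal A(t),B)$ is controllable. So for each $t$ there is a $Q>0$ with

$$\mathcal AQ+Q\mathcal A^\top-2BB^\top<0.$$

One may take the inverse of the positive definite solution of $P\mathcal A+\mathcal A^\top P-PBB^\top P=-I$. The inequality is convex in $Q$ and open in $t$, so a partition of unity gives a smooth solution $Q(t)$. Then $P(t)=Q(t)^{-1}$ satisfies, for some $c>0$,

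$$P\mathcal A+\mathcal A^\top P-2PBB^\top P\le-cI\quad\text{on }[0,T].\tag{4.1}$$

*The feedback.* Fix $\zeta\in(0,1)$. For $\lambda\in(0,1)$ define $z=z(t,x)$ by $z_l=\lambda^{-l}(x_l-\phi_l(t))$. Put $v(t,x)=-B^\top P(t)\pi(z)$, where $\pi$ is the projection onto the ball of radius $\zeta$. Then $v$ is continuous and $|v|\le C\zeta$, with $C$ independent of $\lambda$ and $\zeta$.

Let $\psi$ be any solution of

$$\dot\psi=b(\psi)+B\big(u+v(t,\psi)\big),\qquad\psi(0)=x.\tag{4.2}$$

As long as $z=z(t,\psi(t))$ satisfies $|z|\le\zeta$, we have $\lambda\dot z=(\mathcal A-BB^\top P)z+e$. Here $e_1=b_1(\psi)-b_1(\phi)$ and

$$e_l=\lambda^{1-l}\big[b_l(\psi)-b_l(\phi)-\mathcal A_l(\psi_{l-1}-\phi_{l-1})\big],\qquad l\ge2.$$

Changing one block at a time gives $|e|\le\delta(\lambda)$, where

$$\delta(\lambda)=o(1)+\sum_{2\le i\le j\le k}\lambda^{1-i}\omega_{ij}(\lambda^j).$$

By (4.1), the function $U=z^\top Pz$ obeys

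$$\lambda\dot U\le-(c-C\lambda)|z|^2+C\delta(\lambda)|z|.$$

Choose $U_0>0$ such that $U\le U_0$ implies $|z|<\zeta$. By (A4.1) there are arbitrarily small $\lambda$ for which the right side is negative whenever $U=U_0$. Fix such a $\lambda$. Since $U(0)=0$, every solution of (4.2) satisfies $\sup_t|\psi-\phi|\le\lambda$.

*The change of measure.* Set $u=0$ after time $T$. Under a new law $\tilde P$, give the increment of $W^n$ over each step $[t,t+a]$ with $t<T$ the conditional mean $\int_t^{t+a}u+a\,v(t,x^n(t))$, and keep its covariance. The centered noise tends to zero uniformly in probability. By the compactness argument of Lemma 1, the distance from $x^n$ to the solution set of (4.2) does too. Hence the event $F_n=\{\sup_t|x^n-\phi|<2\lambda\}$ has $\tilde P(F_n)\to1$.

Summing over the steps, the relative entropy $\mathcal H_n$ of $\tilde P$ with respect to $P_x$ satisfies

$$\limsup_n\varepsilon_n\mathcal H_n\le\big(S(\phi)^{1/2}+C\zeta\big)^2.$$

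Now use the entropy inequality $\log P_x(F_n)\ge-(\mathcal H_n+\log2)/\tilde P(F_n)$. Since $\zeta$ and $\lambda$ can be arbitrarily small, the lower bound follows. Q.E.D.

## 5. Escape Times at the Critical Exponents

The counterexamples in [10] are of Peano type, such as $\dot x_2=x_1+\operatorname{sgn}(x_2)|x_2|^\alpha$. They are not suited to our purpose, because a small constant value of $x_1$ creates a nearby rest point where the dynamics are smooth. We build a field for which no constant input offers such a refuge.

**The nonlinear term.** Fix $2\le i\le j\le k$, and put $\alpha=(i-1)/j$ and $p=j-i+1$. For $s\in\mathbb R$ and $m\in\mathbb Z$ let $g(s,3^m)=\cos(\pi s/3^m)$. Extend $g(s,\lambda)$ to all $\lambda>0$ by linear interpolation in $\lambda$. For a constant $K\ge1$ define $f=(f^{(1)},f^{(2)})$ by

$$f(s,r)=r^\alpha\big(1,\ g(s,Kr^{1/j})\big)\quad(r>0),\qquad f(s,0)=0.$$

We have $|g|\le1$, $|\partial_sg|\le3\pi/\lambda$, $|\partial_\lambda g|\le3/\lambda$ and $g(3s,3\lambda)=g(s,\lambda)$. Therefore

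$$|f^{(2)}|\le f^{(1)},\qquad|f(s,r)-f(s,r')|\le C|r-r'|^\alpha,\qquad|\partial_sf|\le\frac{3\pi}{K}\,r^{(i-2)/j},\tag{5.1}$$

$$f(\lambda s,\lambda^jr)=\lambda^{i-1}f(s,r)\qquad\text{for }\lambda\in3^{\mathbb Z}.\tag{5.2}$$

If $Kr^{1/j}\le3^m$, then $f(\cdot,r)$ has period $2\cdot3^m$. Since powers of 3 are odd, we then also have

$$f^{(2)}(\nu3^m,r)=(-1)^\nu f^{(1)}(\nu3^m,r),\qquad\nu\in\mathbb Z.\tag{5.3}$$

**The system.** Write $x_l=(y_l,s_l)\in\mathbb R^2\times\mathbb R$. Abbreviate $y=y_j=(y^{(1)},y^{(2)})$ and $s=s_j$, and set $y_0=0$, $s_0=0$. Let $R=\operatorname{diag}(1,1,\sigma^2)$ with $\sigma\ge1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\mu:\mathbb R\to[0,1/\sigma]$ have Lipschitz constant at most one. Define $\dot x=b(x)$ by

$$\dot s_l=s_{l-1}-s_l,\qquad\dot y_l=y_{l-1}-y_l+1_{\{l=i\}}\,\chi(s)f(s,r),\qquad r=\min\{1,(|y|-\mu(s))_+\}.\tag{5.4}$$

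This $b$ satisfies (A1.1). It is linear except for a bounded $\alpha$-Hölder function of $x_j$ in the block $b_i$, and that function vanishes near the origin.

Along every solution $s\to0$, so the nonlinear term eventually vanishes and $x\to0$. Likewise $X_n\to0$ w.p.1. Indeed, the linear recursion is Gaussian with polynomially decreasing variance, so it tends to zero by the Borel–Cantelli lemma, and the same reasoning applies.

Finally, let

$$G=\{|x|<\Gamma\}\setminus\{s\ge2,\ |y^{(1)}|\le1/\sigma\}.$$

**Theorem 3.** *Let $2\le i\le j\le k$, $T>0$ and $N>1$. There are $K$, $\sigma$ and $\Gamma$ such that, for the system (5.4) started at $0$, we have $0<V=V^\circ<\infty$ for all $\rho,\gamma,\mu$ as above, and the following hold.*

*(a) If $\mu=0$, then for all $0<\rho\le1$ and $0\le\gamma<\rho/2$,*
$$\limsup_n\varepsilon_n\log P_0\{\tau_G^n\le T\}\le-NV.$$

*(b) If $\gamma=0$, then for each $\rho\in(0,1]$ there is a $\mu$ such that*
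$$\limsup_n\varepsilon_n\log P_0\{\tau_G^n\le T\}=-V,\qquad\liminf_n\varepsilon_n\log P_0\{\tau_G^n\le T\}\le-NV.$$

The cheapest escape raises $s$ to $2$ and keeps every $y_l$ at zero. The action $S$ charges nothing for the second task. In the next section we show that the algorithm pays for it at a rate that does not depend on $\sigma$.

## 6. The Cost of Remaining Near $y=0$

Fix $0<\kappa_0<\kappa_1$. A *clock* is a Lipschitz function $\varsigma$ with $\kappa_0\le\dot\varsigma\le\kappa_1$ a.e. For $z=(z_1,\dots,z_j)\in(\mathbb R^2)^j$ put $\|z\|=\max_l|z_l|^{1/l}$, and set $z_0=0$. Magnifying (5.4) near $y=0$ leads to

$$\dot z_l=z_{l-1}+1_{\{l=i\}}f(\varsigma(t),|z_j|),\qquad1\le l\le j.\tag{6.1}$$

**Lemma 4.** *If $K$ is large enough, then for every clock, every solution of (6.1) on $\mathbb R$ with $\sup_t\|z(t)\|\le3$ has $\|z(0)\|<1$.*

*Proof.* Constants in this proof do not depend on $K$, the clock or the solution. The functions $z_1,\dots,z_{i-1}$ are bounded polynomials. Hence $z_{i-1}$ is a constant $v$, and the earlier ones vanish. Thus $y=z_j$ satisfies

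$$d^py/dt^p=v+f(\varsigma,|y|),\qquad|y|\le3^j.\tag{6.2}$$

Let $\psi=\beta^{2p}$, where $\beta\ge0$ is smooth, supported in $[-1,1]$ and positive at $0$. Normalize it so that $\int\psi=1$. Then $|d^p\psi/dt^p|\le C\sqrt\psi$.

We first show that $v$ is small. Choose $3^m\ge3K$. Let $t_+$ and $t_-$ be times at which $\varsigma$ is an even and an odd multiple of $3^m$, respectively. By (5.1) and (5.3), along the solution,

$$|f^{(2)}\mp f^{(1)}|\le C|t-t_\pm|/K.$$

Integrate (6.2) against $\Lambda^{-1}\psi((t-t_\pm)/\Lambda)$, moving the derivatives onto $\psi$. This gives

$$|v^{(2)}\mp v^{(1)}|\le C(\Lambda^{-p}+\Lambda/K).$$

With $\Lambda=K^{1/2}$ we obtain $|v|\le CK^{-1/2}$.

Next let $\mathcal I=\int\psi(t/\Lambda)|y|^\alpha\,dt$. Integrate the first component of (6.2) against $\psi(t/\Lambda)$. Using $|y|\le C|y|^{\alpha/2}$ and the Schwarz inequality,

$$\mathcal I\le\Lambda|v|+C\Lambda^{-p}\int\sqrt{\psi(t/\Lambda)}\,|y|^{\alpha/2}\,dt\le\Lambda|v|+C\Lambda^{1/2-p}\,\mathcal I^{1/2}.$$

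So $\mathcal I\le2\Lambda|v|+C\Lambda^{1-2p}$. Taking $\Lambda=K^{1/4}$ gives $\int_{-1}^1|y|^\alpha\,dt\le CK^{-1/4}$ for large $K$.

The solutions are Lipschitz uniformly in $K$. Any uniform limit of them on $[-1,1]$, as $K\to\infty$, has $v=0$, $z_j=0$, and $\dot z_l=z_{l-1}$ for $i<l\le j$. It therefore vanishes, and the lemma follows. Q.E.D.

Fix such a $K$. Call a continuous $z$ a *$\delta$-solution* on $[-L,L]$ if, for some clock, it satisfies (6.1) integrated from $0$ to $t$ with error at most $\delta$, for all $|t|\le L$.

**Lemma 5.** *There are $L\ge1$ and $\delta>0$ such that every $\delta$-solution on $[-L,L]$ with $\sup\|z\|\le3$ has $\|z(0)\|<1$.*

*Proof.* Otherwise take counterexamples with $L\to\infty$ and $\delta\to0$. For $r\le3^j$ the functions $f(\cdot,r)$ have a common period, so we may assume that the values $\varsigma(0)$ are bounded. Each $z$ is within $\delta$ of a function with a fixed Lipschitz constant. Along a subsequence, the clocks and the functions $z$ converge locally uniformly. The limit contradicts Lemma 4. Q.E.D.

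We return to the algorithm with dynamics (5.4). Write $Y=(y_1,\dots,y_j)$. For a closed interval $J\subset[0,T]$ define the open set of paths

$$O_J=\{s>1,\quad\kappa_0<s_{j-1}-s<\kappa_1,\quad\|Y\|<\eta\quad\text{throughout }J\}.$$

Let $E_n\subset\mathbb R$ be the closed $\kappa_1\varepsilon_n$-neighborhood of $\{\mu>\varepsilon_n^j\}$. It is empty when $\mu=0$. For subsets of the line, $|\cdot|$ denotes Lebesgue measure.

**Theorem 6.** *Given $\ell>0$, there are $c,\eta,e_0>0$, independent of $\sigma,\mu,\rho,\gamma$, such that*
$$P_0\{x^n\in O_J\}\le e^{-c/\varepsilon_n}$$
*for every $J$ of length $\ell$ and all large $n$ for which $|E_n|\le e_0$.*

*Proof.* Let $W_y$ consist of the first two coordinates of $W^n$. Its law does not involve $\sigma$. Put $H=L+1$ and

$$Z=\{t\in J:\mu(s([t]))>\varepsilon^j\}.$$

We use small constants $\delta_1,\eta\in(0,1)$ and a large constant $D$. In Steps 1 and 2 we assume that $x^n\in O_J$.

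*Step 1: windows.* Call $I=[t_0-H\lambda,t_0+H\lambda]\subset J$ a *window* if

$$\lambda\in3^{\mathbb Z},\qquad\lambda\ge D\varepsilon,\qquad\|Y(t_0)\|\ge\lambda,\qquad\sup_I\|Y\|<3\lambda.$$

We claim that, if $\delta_1$, $\eta$ and $1/D$ are small enough, every window satisfies

$$\operatorname{osc}_IW_y>\delta_1|I|\qquad\text{or}\qquad|Z\cap I|>\delta_1|I|.\tag{6.3}$$

Suppose that both fail. Put $z_l(t)=\lambda^{-l}y_l(t_0+\lambda t)$ and $\varsigma(t)=\lambda^{-1}s(t_0+\lambda t)$. In this time scale the steps have length at most $1/D$. So for $|t|\le L$, the preceding break point $\bar t$ lies in $[-H,H]$. Since $j\ge2$, the coordinate $s$ receives no noise directly, and $\varsigma$ is a clock on $[-L,L]$. By (3.1) and (5.2),

$$\dot z_l(t)=z_{l-1}(\bar t)-\lambda z_l(\bar t)+1_{\{l=i\}}f\big(\varsigma(\bar t),(|z_j(\bar t)|-\bar\mu)_+\big)+1_{\{l=1\}}\dot W_y(t_0+\lambda t),$$

where $\bar\mu=\lambda^{-j}\mu(\lambda\varsigma(\bar t))$.

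The first three terms on the right are bounded. The integral of the last over any subinterval is at most $2H\delta_1$ in norm. Hence

$$|z(t)-z(\bar t)|+|\varsigma(t)-\varsigma(\bar t)|\le C(\delta_1+1/D).$$

Also $\lambda<\eta$, and $\bar\mu\le1/D$ outside a set of times of measure at most $2H\delta_1$. By (5.1), $z$ satisfies the integrated form of (6.1) on $[-L,L]$ with error at most $C(\delta_1+\eta+1/D)^\alpha$. When this is below $\delta$, Lemma 5 contradicts $\|z(0)\|\ge1$. The claim is proved.

Fix $\delta_1$ and $\eta$ accordingly, with $H\eta\le\ell/6$. We remain free to increase $D$.

*Step 2: covering by windows.* Let $J'$ be the middle third of $J$. Call $t\in J'$ *active* if $|y_1(t)|\ge3D\varepsilon$. We show that every active time lies in a window.

Start with $t_0=t$, and choose $\lambda\in3^{\mathbb Z}$ with $\lambda\le\|Y(t_0)\|<3\lambda$. Then $\lambda>D\varepsilon$. If $\|Y\|\ge3\lambda$ at some time within $H\lambda$ of $t_0$, move $t_0$ there and choose $\lambda$ again. Each move multiplies $\lambda$ by at least 3, so at every stage $|t_0-t|\le H\lambda/2$. By induction, $\lambda<\eta$ and all the intervals examined lie in $J$. The procedure therefore stops, at a window containing $t$.

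Suppose that the active times have measure at least $\ell/6$. By Vitali's covering lemma there are disjoint windows of total length at least $\ell/30$.

After the first break point in $J$, the function $s$ increases with slope between $\kappa_0$ and $\kappa_1$, and $t\in Z$ implies $s(t)\in E_n$. Thus $|Z|\le e_0/\kappa_0+\varepsilon$. Take $e_0=\kappa_0\delta_1\ell/120$. For large $n$, those of our disjoint windows that satisfy the second alternative in (6.3) have total length at most $\ell/60$. Consequently the following event occurs.

> $F$: there are disjoint intervals $I\subset[0,T]$, each of length at least $4D\varepsilon$ and with $\operatorname{osc}_IW_y>\delta_1|I|$, whose total length is at least $\ell/60$.

It remains to bound the probabilities of $F$ and of the event that the active times have measure less than $\ell/6$. Both events depend only on $W_y$.

*Step 3: the probability of $F$.* Divide $[0,T]$ into cells of length $D\varepsilon$, the last possibly shorter. Let $\varepsilon\Theta_m$ be the oscillation of $W_y$ on the $m$-th cell. By (3.2) and Lévy's inequality,

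$$P\{\Theta_m>u\}\le C_0e^{-u^2/(C_0D)}$$

with an absolute constant $C_0$. So $\Omega_m=(\Theta_m-\delta_1D/6)_+$ satisfies $P\{\Omega_m>u\}\le C_0e^{-\delta_1u/(3C_0)}$. Hence $Ee^{2\zeta\Omega_m}\le2$ for some $\zeta>0$ that does not depend on $D$.

Each interval $I$ in the definition of $F$ meets at most $3|I|/(D\varepsilon)$ cells. The sum of $\Omega_m$ over these cells is therefore at least $\delta_1|I|/(2\varepsilon)$. Each cell meets at most two of the intervals, so on $F$ we have $\sum_m\Omega_m\ge\delta_1\ell/(240\varepsilon)$.

The $\Omega_m$ with even $m$ are independent, and so are those with odd $m$. There are at most $2T/(D\varepsilon)$ cells. The Chebyshev and Schwarz inequalities give

$$P(F)\le\exp\left\{-\frac1\varepsilon\left(\frac{\zeta\delta_1\ell}{240}-\frac{T\log2}{D}\right)\right\}.$$

Fix $D$ so large that the expression in parentheses is positive.

*Step 4: inactive times.* Since $i\ge2$, the process $y_1$ is an autonomous linear recursion driven by $W_y$. Let $\mathcal F_t$ be generated by the increments over the steps that begin before $t$. For a large constant $D_1$, choose $\Delta\in[D_1\varepsilon,2D_1\varepsilon]$ such that $m=|J'|/\Delta$ is an integer.

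The steps contained in $[t-\Delta,t]$ have total length at least $\Delta-2\varepsilon$. For large $n$, their increments enter $y_1(t)$ with coefficients at least $1/2$. Given $\mathcal F_{t-\Delta}$, the vector $y_1(t)$ is therefore Gaussian with covariance at least $c_T(D_1-2)\varepsilon^2$ times the identity, where $c_T>0$ depends only on $T$. For $D_1$ large enough,

$$P\{t\text{ is inactive}\mid\mathcal F_{t-\Delta}\}\le1/16.$$

For $t$ in the first subinterval of $J'$ of length $\Delta$, let $\mathcal N_t$ count the inactive times among $t,t+\Delta,\dots,t+(m-1)\Delta$. Successive conditioning gives $E\,9^{\mathcal N_t}\le(3/2)^m$. By Jensen's inequality, the same bound holds for the average $\bar{\mathcal N}$ of $\mathcal N_t$ over $t$. The inactive set has measure $\Delta\bar{\mathcal N}$, and

$$P\{\Delta\bar{\mathcal N}>\ell/6\}=P\{\bar{\mathcal N}>m/2\}\le2^{-m}\le2^{-\ell/(6D_1\varepsilon)}.$$

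Together with Steps 2 and 3, this proves the theorem. Q.E.D.

## 7. Proof of Theorem 3

**7.1 The value of $V$.** Consider the scalar chain $\dot s_l=s_{l-1}-s_l+1_{\{l=1\}}u$, started at $0$. Let $V_0$ be the minimum of $\frac12\int u^2/h$ over the controls that bring $s=s_j$ to $2$ by time $T$. Then $0<V_0\le\bar V<\infty$, where $\bar V$ is the value for $h\equiv e^{-T}$.

Put $M=N\bar V/\sigma^2$. If $S(\phi)\le M$, the control $(u_y,u_s)$ of $\phi$ satisfies

$$\int_0^Tu_s^2\,dt\le2N\bar V,\qquad\int_0^T|u_y|^2\,dt\le2N\bar V/\sigma^2.\tag{7.1}$$

The nonlinear term is bounded by $\sqrt2$. We can therefore fix $\Gamma$, independently of $K,\sigma,\mu$, so that (7.1) implies $\sup|\phi|<\Gamma$. Such a path can leave $G$ only through the slot, which costs at least $V_0/\sigma^2$.

Conversely, take every $y_l\equiv0$ and multiply the optimal scalar path by a factor slightly greater than one. The resulting path lies in $A_G^\circ$. Hence

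$$V=V^\circ=V_0/\sigma^2,\qquad NV\le M.$$

**7.2 The cheap escape paths.** Let $\phi\in A_G$ satisfy (7.1), and let $t^*$ be its exit time. The function $\dot s=s_{j-1}-s$ is bounded and $\frac12$-Hölder, with constants depending only on $N,T,j$. During the last passage of $s$ from $3/2$ to $s(t^*)\ge2$ there is a time at which $\dot s\ge1/(2T)$.

So there are $\kappa_0,\kappa_1,\ell>0$, depending only on $N,T,j$, such that $s>1$ and $\kappa_0<\dot s<\kappa_1$ on some interval

$$J=[m\ell,(m+1)\ell]\subset[0,t^*],\qquad m\text{ an integer}.$$

For these constants take $K$ from Lemma 4, and $c,\eta,e_0$ from Theorem 6.

We claim that, if $\sigma$ is large, then $\|Y\|<\eta$ on $[0,t^*]$ for all such $\phi$ and all $\mu$. Otherwise take counterexamples with $\sigma\to\infty$, and pass to a subsequence along which the paths converge uniformly and the exit times converge. Keep the same notation for the limits. By (7.1) and $\mu\le1/\sigma$, the limit path solves the $y$-equations in (5.4) with $\mu=0$ and no control. By the definition of the slot,

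$$0=y^{(1)}(t^*)=\int_0^{t^*}\frac{(t^*-t)^{p-1}}{(p-1)!}\,e^{-(t^*-t)}\,\chi(s(t))\,r(t)^\alpha\,dt.$$

The integrand is nonnegative, so $\chi(s)r^\alpha=0$ on $[0,t^*]$. By (5.1) the whole nonlinear term vanishes there. Thus $Y=0$ on $[0,t^*]$, which is a contradiction.

Fix $\sigma$ so large that the claim holds and $M\le c$. Let $O$ be the union of the finitely many sets $O_J$ with $J=[m\ell,(m+1)\ell]\subset[0,T]$. We have shown that

$$A_G\cap\{S\le M\}\subset O.\tag{7.2}$$

**7.3 Proof of (a).** By (7.2), the compact set $\{S\le M\}\setminus O$ is disjoint from some closed uniform neighborhood $A'$ of $A_G$. Apply Lemma 1 to the closed set $A'\setminus O$, and Theorem 6 to $O$. Along any sequence of indices with $|E_n|\le e_0$ we obtain

$$\limsup\varepsilon_n\log P_0\{x^n\in A'\}\le-\min(M,c)\le-NV.\tag{7.3}$$

If $\mu=0$, all indices qualify. This proves (a).

**7.4 Proof of (b).** We choose $\mu$ so that, for a sparse set of $n$, the algorithm can avoid the nonlinear term at every break point at negligible extra cost.

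Let $\gamma=0$. Then there are at most $C/\varepsilon_n$ break points in $[0,T]$. Put $w_n=\varepsilon_n^{5/4}$. Let $\tilde x^n$ solve (3.1) with the nonlinear term deleted. It is a linear function of $W^n$.

With probability at least $1/2$ we have $\sup|\tilde x^n|\le C\sqrt{\varepsilon_n}$. Since $j\ge2$, the block $\tilde x^n_j$ then has Lipschitz constant at most $C\sqrt{\varepsilon_n}$. The paths that start at $0$ and have this Lipschitz constant can be covered by $\exp(C\sqrt{\varepsilon_n}/w_n)$ uniform balls of radius $w_n$. By Anderson's inequality [16], a centered Gaussian law gives no such ball more mass than the centered one. Hence

$$P\Big\{\sup_{t\le T}|\tilde x^n_j(t)|\le w_n\Big\}\ge\tfrac12\exp(-C\varepsilon_n^{-3/4}).\tag{7.4}$$

Let $u^*$ be an optimal scalar control from 7.1, extended by zero. Drive the linear $s$-recursion by the polygonal interpolation of $\int_0^tu^*$. The response converges uniformly to the optimal path, whose maximum is $2$. Multiply the input by a factor tending to one, so that the response $\bar s^n$ has maximum $2+w_n$ on $[0,T]$.

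Half the squared Cameron–Martin norm of this input is at most $(V+o(1))/\varepsilon_n$. Shifting a symmetric set by a vector of Cameron–Martin norm $a$ multiplies its Gaussian measure by at least $e^{-a^2/2}$. So (7.4) gives

$$P\Big\{\sup_{t\le T}|\tilde x^n_j(t)-(0,0,\bar s^n(t))|\le w_n\Big\}\ge\exp\{-(V+o(1))/\varepsilon_n\}.\tag{7.5}$$

Let $\Sigma_n$ be the set of values of $\bar s^n$ at the break points in $[0,T]$. Its $3w_n$-neighborhood has measure at most $C\varepsilon_n^{1/4}$. Choose $n_1<n_1'<n_2<n_2'<\cdots$ increasing so fast that

$$2w_{n_1}\le1/\sigma,\qquad C\sum_\nu\varepsilon_{n_\nu}^{1/4}\le e_0,\qquad\kappa_1\varepsilon_{n'_\nu}\le w_{n_\nu},\qquad2w_{n_{\nu+1}}\le\varepsilon_{n'_\nu}^j.$$

Define

$$\mu(s)=\sup_\nu\big(2w_{n_\nu}-\operatorname{dist}(s,\Sigma_{n_\nu})\big)_+.$$

This function has Lipschitz constant at most one and takes values in $[0,1/\sigma]$.

For $n=n'_\nu$, the terms of index greater than $\nu$ do not exceed $\varepsilon_n^j$. So $E_n$ lies in the union over $\nu'\le\nu$ of the closed $3w_{n_{\nu'}}$-neighborhoods of $\Sigma_{n_{\nu'}}$, and $|E_n|\le e_0$. By (7.3), the lower limit in (b) is at most $-NV$.

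For $n=n_\nu$, consider the event in (7.5). At each break point it gives $\mu(\tilde s)\ge w_n\ge|\tilde y|$, so that $r=0$. By induction over the steps, $x^n=\tilde x^n$ on $[0,T]$. At the time when $\bar s^n$ is largest, $s\ge2$ and $|y|\le1/\sigma$, so $\tau_G^n\le T$. The upper limit in (b) is therefore at least $-V$. By Lemma 1 it is at most $-V$. Q.E.D.

## 8. Moduli of Continuity and Diffusions

**Corollary 7.** *Let $k\ge2$. Let $\omega$ be positive, nondecreasing and concave on $(0,\infty)$, with $\omega(0+)=0$. Consider all systems with $k$ blocks, of any dimensions, that satisfy (A1.1) and have $\omega_{ij}\le C\omega$ on each ball for $2\le i\le j\le k$. The estimates (3.3) hold for all these systems if and only if*
$$\liminf_{\delta\downarrow0}\frac{\omega(\delta)}{\delta^{1-1/k}}=0.$$

*Proof.* By concavity, $\omega(\delta)/\delta$ is nonincreasing. Thus, for $\lambda<1$,

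$$\lambda^{1-i}\omega(\lambda^j)\le\lambda^{1-j}\omega(\lambda^j)\le\lambda^{1-k}\omega(\lambda^k),$$

and the condition implies (A4.1). If the condition fails, then $\omega(\delta)\ge c\,\delta^{1-1/k}$ on $(0,1]$. The example of Theorem 3(a) with $i=j=k$ then belongs to the class. Q.E.D.

The failure in Theorem 3(a) is not caused by the discrete time steps. Consider

$$dx^\varepsilon=b(x^\varepsilon)\,dt+\sqrt\varepsilon\,BR^{1/2}\,dw,\tag{8.1}$$

where $w$ is a standard Wiener process, and define $S$ with $h=1$.

**Corollary 8.** *If (A1.1) and (A4.1) hold and (8.1) is unique in law for each $\varepsilon>0$, then $x^\varepsilon$ satisfies (3.3) as $\varepsilon\to0$. For the system of Theorem 3(a), equation (8.1) is unique in law, but*
$$\limsup_{\varepsilon\to0}\varepsilon\log P_0\{x^\varepsilon\in A_G\}\le-NV.$$

*Proof.* For the example, truncate the terms $-x_l$ outside a large ball. The truncated equation is unique in law by (2.1) and the theorem of [10] quoted in Section 2. Localization removes the truncation.

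For fixed $\varepsilon$, the Euler polygons of (8.1) are tight as the mesh tends to zero, and their limit points are weak solutions. Under uniqueness in law they therefore converge weakly to $x^\varepsilon$. Given $\varepsilon_n\to0$, choose meshes at most $\varepsilon_n$ and so fine that the Prokhorov distance between the two laws is below $\exp(-\varepsilon_n^{-2})$. These polygons satisfy (3.2) with $h_n=1$, so Theorem 2 and (7.3), respectively, apply to them.

By the choice of mesh, the polygons are exponentially equivalent to $x^{\varepsilon_n}$. This transfers (3.3), since $S$ has compact level sets. It also transfers the escape bound, since $A'$ contains a uniform neighborhood of $A_G$. Q.E.D.
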